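\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FW}{\mathrm{FWER}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\CC}{\mathcal{C}}

\title{Worst-Case FWER in Normal Distributions\\ with a Given Row of Correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dey's non-asymptotic bounds on the familywise error rate (FWER) of Bonferroni's method are computed from one row of the correlation matrix. We determine how far row-based bounds can be improved for $n$ one-sided normal tests with non-negative correlations. If the other rows are unrestricted, a one-factor model has the largest FWER up to a factor $e/(e-1)$. Our main result treats matrices whose rows share a given profile, meaning that the number of entries above each level is prescribed up to a factor of two. We prove an explicit upper bound and construct a stationary sequence which, at any fixed significance level, attains it up to a factor $\exp\{O(\sqrt{\log n\log\log n})\}$, uniformly over profiles. For $k\le n/2$ and a fixed level at most $1/2$, we also find the smallest common cutoff controlling the $k$-FWER over these matrices, up to an additive error $O((\log n\log\log n)^{1/4})$.
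\end{abstract}

\noindent\textit{MSC:} Primary 62J15; secondary 60G15.\\
\textit{Keywords:} Familywise error rate, Bonferroni method, Gaussian maxima, hierarchical dependence.

\section{Introduction}

In time series, imaging and balanced experiments, a test statistic is often strongly correlated with some of the others and nearly independent of the rest. Such dependence can put the familywise error rate (FWER) of Bonferroni's method far below the nominal level $\alpha$. It is natural to ask how much of this conservativeness can be certified from the sizes of the correlations, without using their arrangement in the matrix.

Das and Bhandari~\cite{DasB} and Dey and Bhandari~\cite{DB23} studied the limiting FWER under equicorrelation and under a positive lower bound on the correlations. Dey~\cite{Dey} gave non-asymptotic bounds for arbitrary non-negative correlations, and related bounds for the $k$-FWER appear in~\cite{DB24,DB25}. The bounds of~\cite{Dey} depend only on the unordered entries of one row of the correlation matrix. They tend to $\alpha$ whenever the correlations stay away from one, even if the FWER tends to zero.

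We determine what such a row can certify. If nothing is known about the other rows, an elementary conditioning argument is optimal up to a constant. The more interesting case is that in which all rows look alike, as they do under equicorrelation, for stationary fields on a torus, and for stationary sequences with decreasing autocorrelation. For this case we give a formula which, for every non-negative row, equals the largest possible FWER up to a factor $n^{o(1)}$. For instance, suppose that each statistic has correlation $\rho$ with about $n^\delta$ others and is uncorrelated with the rest. Then the largest possible FWER is
\[
n^{-(\sqrt\delta-\sqrt{1-\rho})_+^2/\rho+o(1)}.
\]
The class of matrices, which allows a factor of two in the row counts, is defined in Section 2.

The extremal example is a generalized random energy model. Derrida and Gardner~\cite{DG} proposed approximating a spin glass by the hierarchical model with the same pair correlations; see~\cite{BK} for the rigorous theory of these models. Our result shows that the hierarchical model is essentially the worst case. This does not follow from Slepian's inequality, because matrices with the same rows need not be comparable entrywise. Remark~\ref{rem:nec} shows that it also cannot follow from an argument that uses only lower bounds on the numbers of correlated neighbours.

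The closest probabilistic work concerns the expected maximum. Fernique~\cite{Fer} determined it for stationary processes up to a universal constant. Liu~\cite{Liu} characterized it, again up to constants, through the mutual information of self-couplings. Zadik~\cite{Zad} related it to the integrated estimation error of a Gaussian channel, and two-sided comparisons with explicit constants are given in~\cite{IES,IMM}. The limit $t\downarrow0$ of the first step in our upper bound is a comparison of this kind, and we do not claim it as new. For the FWER one needs the upper tail, expressed through the row, with no constant lost in the exponent. We obtain it from two information inequalities, which serve as tools and are proved in full. Our contribution is the solution of the extremal problem for a given row profile, which to our knowledge has not appeared before.

Section 2 fixes the notation and recalls the earlier bounds. Section 3 gives bounds for general matrices. Section 4 contains the construction and the main theorems, and Section 5 works out an example. Section 6 lists some open questions. The proofs are collected in the Appendix.

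\section{Preliminaries}

Let $n\ge2$, and let $(X_1,\dots,X_n)$ be jointly normal with unit variances and correlation matrix $R=(\rho_{ij})$, possibly singular. The hypothesis that $X_i$ has mean zero is rejected when $X_i>c$. With all means equal to zero, put
\[
\FW_k(c,R)=\PP(X_i>c\text{ for at least $k$ indices }i),\qquad \FW(c,R)=\FW_1(c,R).
\]
The first quantity is the $k$-FWER of Lehmann and Romano~\cite{LR}. Upper bounds on it remain valid under every configuration of true and false hypotheses. We write $\Phi$ for the standard normal c.d.f., $\bar\Phi=1-\Phi$, and
\[
c_n=\Phi^{-1}(1-\alpha/n),\qquad \alpha\in(0,1),
\]
for Bonferroni's cutoff.

Dey and Bhandari proved the following limit.

\begin{theorem}[\cite{DB23}]\label{thm:DB}
If all correlations are at least a fixed positive number, then $\FW(c_n,R)\to0$ as $n\to\infty$.
\end{theorem}

The non-asymptotic bounds of Dey are consequences of the next one, which comes from the inequality of Kounias~\cite{Kou}.

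\begin{theorem}[{\cite[Theorem 4.1]{Dey}}]\label{thm:Dey}
Let $R$ have non-negative entries, and let row $i^*$ have the largest sum. Then
\[
\FW(c_n,R)\le\alpha-\sum_{j\ne i^*}\PP(X_{i^*}>c_n,\ X_j>c_n).
\]
\end{theorem}

If all off-diagonal entries are at most a fixed $\rho<1$, each subtracted term is at most
\[
\PP(X_{i^*}+X_j>2c_n)\le e^{-c_n^2/(1+\rho)}=o(1/n).
\]
The bound is then $\alpha-o(1)$. The same is true of Hunter's spanning tree bound~\cite{Hun}.

A \emph{profile} is a vector $r=(r_1,\dots,r_n)$ with $1=r_1\ge r_2\ge\dots\ge r_n\ge0$. Let
\[
N_r(v)=\#\{j:r_j\ge v\},\qquad 0\le v\le1.
\]
We denote by $\CC(r)$ the set of $n\times n$ correlation matrices with non-negative entries such that
\begin{equation}\label{eq:class}
N_r(v)\le\#\{j:\rho_{ij}\ge v\}\le2N_r(v)\qquad\text{for all $i$ and all }v\in[0,1].
\end{equation}
This class contains every correlation matrix whose rows are all permutations of $r$. It also contains the Toeplitz matrix with first row $r$, whenever that matrix is positive semidefinite. Some slack in~\eqref{eq:class} is needed if the class is to be non-empty for every profile, as $r=(1,1,0)$ shows. Table~\ref{tab:results} lists our results.

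\begin{table}[ht]
\centering
\caption{Upper bounds and the examples that match them}\label{tab:results}
\medskip
\begin{tabular}{lll}
\hline
Information used & Upper bound & Matching example\\ \hline
One row & Theorem~\ref{thm:one} & One-factor model\\
The whole matrix & Theorem~\ref{thm:gen} & Not claimed\\
Common profile, FWER & Theorem~\ref{thm:main} & Nested periodic effects\\
Common profile, cutoff for $k$-FWER & Theorem~\ref{thm:cut} & Nested periodic effects\\ \hline
\end{tabular}
\end{table}

\section{Bounds on FWER for a General Correlation Matrix}

We begin with exactly the information used in Theorem~\ref{thm:Dey}. For a profile $r$, let
\[
\lambda(z)=\sum_{j=1}^n\bar\Phi\Bigg(\frac{c-r_jz}{\sqrt{1-r_j^2}}\Bigg),\qquad
B_r(c)=\E\min\{1,\lambda(Z)\},\quad Z\sim N(0,1),
\]
where a term with $r_j=1$ is read as $\one\{z>c\}$.

\begin{theorem}\label{thm:one}
If some row of $R$ is a permutation of $r$, then $\FW(c,R)\le B_r(c)$. For row $i^*$ and $c=c_n$, this bound is at most that of Theorem~\ref{thm:Dey}. The correlation matrix with off-diagonal entries $r_ir_j$ has first row $r$ and FWER at least $(1-e^{-1})B_r(c)$.
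\end{theorem}

To gain more than a constant factor over $B_r(c)$, one must use the other rows. For $s>0$, define
\[
K_s=\big(e^{-s^2(1-\rho_{ij})/2}\big)_{i,j\le n},\qquad D_R(s)=\Big(\min_\nu\ \nu^\top K_s\nu\Big)^{-1},
\]
where $\nu$ ranges over probability vectors. The number $D_R(s)$ is the maximum diversity of $K_s$ in the sense of Leinster and Meckes~\cite{LM}. It is nondecreasing in $s$ and lies in $[1,n]$.

\begin{theorem}\label{thm:gen}
Let $R$ be any correlation matrix, with entries of either sign. For all $c\in\mathbb R$, $t>0$ and $1\le k\le n$,
\begin{equation}\label{eq:genk}
\FW_k(c,R)\le\exp\bigg\{-tc+\frac{t^2}2+t\int_t^\infty\frac{\log\min\{D_R(s),n/k\}}{s^2}\,ds\bigg\}.
\end{equation}
Moreover,
\begin{equation}\label{eq:gen1}
\FW(c,R)\le\frac{\bar\Phi(c)}{\Phi(t-c)}\exp\bigg\{t\int_t^\infty\frac{\log D_R(s)}{s^2}\,ds\bigg\}.
\end{equation}
\end{theorem}

Taking $t=c=c_n$ in~\eqref{eq:gen1} gives
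\begin{equation}\label{eq:eff}
\FW(c_n,R)\le\frac{2\alpha}{n}\exp\bigg\{\int_0^1\log D_R(c_n/y)\,dy\bigg\}.
\end{equation}
Thus a geometric mean of $D_R$ acts as an effective number of tests, up to a factor of two.

When the rows look alike, one of them controls $D_R$. Put
\[
H_r(s)=-\log\bigg(\frac1n\sum_{j=1}^ne^{-s^2(1-r_j)/2}\bigg).
\]
This function is nondecreasing, and $0\le H_r(s)\le\min\{s^2/2,\log n\}$.

\begin{lemma}\label{lem:row}
If $R\in\CC(r)$, then $D_R(s)\le2e^{H_r(s)}$. If every row of $R$ is a permutation of $r$, then $D_R(s)=e^{H_r(s)}$.
\end{lemma}

\section{Worst-Case FWER for a Common Row Profile}

We first describe the example. For $v\in[0,1]$, let $\pi(v)$ be the largest power of two not exceeding $n/N_r(v)$. Define $R_r^*=(\rho^*_{ij})$ by
\begin{equation}\label{eq:ex}
\rho^*_{ij}=\int_0^1\one\{\pi(v)\text{ divides }i-j\}\,dv.
\end{equation}
This is the correlation matrix of a stationary sequence, namely a sum of independent periodic effects with periods $1,2,4,\dots$. The effect with period $2^h$ repeats $2^h$ independent normal values, each with variance equal to the length of $\{v:\pi(v)=2^h\}$.

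\begin{lemma}\label{lem:ex}
For every profile $r$, we have $R_r^*\in\CC(r)$. If $n$ and all values of $N_r$ are powers of two, then every row of $R_r^*$ is a permutation of $r$.
\end{lemma}

Define
\[
\theta_r(c)=\sup_{t>0}\bigg\{tc-\frac{t^2}2-t\int_t^\infty\frac{H_r(s)}{s^2}\,ds\bigg\}.
\]
The following is our main result.

\begin{theorem}\label{thm:main}
Let $r$ be any profile, $c\ge0$, and $\ell=\max\{3,\ c^2/2+\log n\}$. Then
\[
e^{-\theta_r(c)-8\sqrt{\ell\log\ell}}\ \le\ \FW(c,R_r^*)\ \le\ \sup_{R\in\CC(r)}\FW(c,R)\ \le\ 2e^{-\theta_r(c)}.
\]
In particular, for fixed $\alpha$ and uniformly over profiles,
\[
\log\sup_{R\in\CC(r)}\FW(c_n,R)=-\theta_r(c_n)+O\big(\sqrt{\log n\log\log n}\big).
\]
\end{theorem}

Hence no bound valid on $\CC(r)$, however it is derived, can improve on $2e^{-\theta_r(c_n)}$ by a fixed power of $n$. No regularity of the profile is assumed.

The same example shows how far the cutoff itself can be lowered. Put
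\[
\gamma_k(r)=\int_0^\infty\frac{\min\{H_r(s),\log(n/k)\}}{s^2}\,ds.
\]
Since $H_r(s)\le s^2/2$, we always have $\gamma_k(r)\le\sqrt{2\log(n/k)}$.

\begin{theorem}\label{thm:cut}
Let $r$ be any profile, $0<\alpha\le1/2$, $1\le k\le n/2$, and $\ell=\max\{3,\log n\}$.
\begin{enumerate}
\item[(i)] If $c\ge\gamma_k(r)+\sqrt{2\log(2/\alpha)}$, then $\FW_k(c,R)\le\alpha$ for every $R\in\CC(r)$.
\item[(ii)] If $\FW_k(c,R_r^*)\le\alpha$, then $c\ge\gamma_k(r)-8(\ell\log\ell)^{1/4}$.
\end{enumerate}
\end{theorem}

\section{An Example and Numerical Values}

For a profile with one non-trivial correlation, the answer has a closed form.

\begin{corollary}\label{cor:two}
Fix $\alpha,\rho\in(0,1)$ and $\delta\in(0,1]$, and let $d=\lceil n^\delta\rceil$. Let $r_2=\dots=r_d=\rho$ and $r_j=0$ for $j>d$. Then
\[
\sup_{R\in\CC(r)}\FW(c_n,R)=n^{-(\sqrt\delta-\sqrt{1-\rho})_+^2/\rho+o(1)}.
\]
\end{corollary}

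For $1-\rho<\delta<1$, the FWER therefore decays polynomially, although almost all pairs of statistics are independent and Theorem~\ref{thm:DB} does not apply.

\begin{remark}\label{rem:nec}
The upper inequality in~\eqref{eq:class} cannot be dropped. Let $1-\rho<\delta<1-\rho^2$ and $d=\lceil n^\delta\rceil$. Form $\lfloor n/(2d)\rfloor$ independent groups. Each consists of $d$ copies of a centre $Z$ and $d$ satellites $\rho Z+\sqrt{1-\rho^2}\,Y_j$, where $Z,Y_1,\dots,Y_d$ are independent standard normal. Any remaining statistics are further copies of the first centre. Every row has at least $d$ entries that are at least $\rho$.

Given that one satellite exceeds $c_n$, its centre is $\rho c_n+O_P(1)$. The largest of the other satellites in its group is then
\[
\big(\rho^2+\sqrt{\delta(1-\rho^2)}+o_P(1)\big)c_n,
\]
which is below $c_n$ with probability tending to one. Each group thus produces a rejection with probability at least $(1-o(1))d\alpha/n$. So the FWER is at least $1-e^{-\alpha/2}-o(1)$.
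\end{remark}

There is also a simple finite-sample bound.

\begin{corollary}\label{cor:fin}
Let $R$ have non-negative entries, and let its rows be permutations of one another. Suppose each row has at least $d\ge1$ entries, including the diagonal one, that are at least $\rho\in[0,1)$. Then
\[
\FW(c_n,R)\le2\alpha\exp\Big\{-\Big(\sqrt{\log d}-c_n\sqrt{(1-\rho)/2}\Big)_+^2\Big\}.
\]
\end{corollary}

Table~\ref{tab:num} evaluates this formula with $d=n$, next to the bounds reported in~\cite[Table 2]{Dey}. At these sample sizes the formula helps only for large correlations, which is where the earlier bounds are weakest. One may always take its minimum with the bound of Theorem~\ref{thm:one}.

\begin{table}[ht]
\centering
\caption{Upper bounds on FWER under equicorrelation, $\alpha=0.05$}\label{tab:num}
\medskip
\begin{tabular}{llccc}
\hline
$n$ & Bound & $\rho=0.5$ & $\rho=0.7$ & $\rho=0.9$\\ \hline
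100 & Reported in \cite{Dey} & .046 & .046 & .045\\
 & Corollary~\ref{cor:fin} & .078 & .047 & .014\\ \hline
500 & Reported in \cite{Dey} & .047 & .047 & .047\\
 & Corollary~\ref{cor:fin} & .067 & .033 & .006\\ \hline
\end{tabular}
\end{table}

\section{Concluding Remarks}

With non-negative correlations, one row determines the worst-case Bonferroni FWER up to a constant factor. A profile shared by all rows determines it up to a factor $n^{o(1)}$. Both statements carry over to two-sided tests, since $\PP(\max_i|X_i|>c)$ lies between $\FW(c,R)$ and $2\FW(c,R)$.

Theorem~\ref{thm:main} concerns the worst matrix in $\CC(r)$, and does not assert that every matrix in the class has FWER close to the bound. We do not know the true size of its subpolynomial factor. For $k>1$, we have determined the optimal cutoff approximately, but not the exponent of the $k$-FWER at a given cutoff. It also remains open to find the worst case when each row has its own prescribed profile.

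\appendix
\section{Appendix}

Below, $I(\cdot\,;\cdot)$ denotes mutual information with natural logarithms, and $\phi$ is the standard normal density in the appropriate dimension.

\subsection{Proof of Theorem~\ref{thm:one}}

Relabel the statistics so that the first row is $r$. Given $X_1=z$, the expected number of rejections is $\lambda(z)$. The conditional union bound gives $\FW(c,R)\le B_r(c)$. Also,
\[
B_r(c)\le\E\big[\one\{X_1>c\}+\one\{X_1\le c\}\lambda(X_1)\big]=n\bar\Phi(c)-\sum_{j\ne1}\PP(X_1>c,\ X_j>c),
\]
which proves the second assertion.

For the third, let $X_j=r_jZ+\sqrt{1-r_j^2}\,Y_j$ with $Z,Y_1,\dots,Y_n$ independent standard normal. The rejections are independent given $Z$. At least one occurs with conditional probability at least $1-e^{-\lambda(Z)}\ge(1-e^{-1})\min\{1,\lambda(Z)\}$. \qed

\subsection{Proof of Theorem~\ref{thm:gen}}

Choose unit vectors $u_1,\dots,u_n\in\mathbb R^n$ with $\langle u_i,u_j\rangle=\rho_{ij}$. In this subsection $Z$ is a standard normal vector in $\mathbb R^n$, so that $(\langle u_j,Z\rangle)_j$ has the law of $(X_j)_j$. We use the following classical facts from filtering theory.

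\begin{lemma}[Innovations theorem~\cite{FKK}; Duncan~\cite{Dun}]\label{lem:dun}
Let $U$ take finitely many values in $\mathbb R^n$, and let $B$ be an independent standard Brownian motion. Put $Y_\tau=\tau U+B_\tau$ and $\hat U_\tau=\E[U\mid Y_\sigma,\sigma\le\tau]$. Then $Y_\tau-\int_0^\tau\hat U_\sigma\,d\sigma$ is a standard Brownian motion, and
\[
I\big(U;(Y_\tau)_{\tau\le1}\big)=I(U;Y_1)=\frac12\int_0^1\E|U-\hat U_\tau|^2\,d\tau.
\]
\end{lemma}

The next lemma bounds mutual information through pairwise distances. The upper bound of Kolchinsky and Tracey~\cite{KT} is of this type, with kernel $e^{-|x-y|^2/2}$. The kernel $e^{-|x-y|^2/4}$ used here is what makes Theorem~\ref{thm:main} sharp.

\begin{lemma}\label{lem:info}
Let $U$ and $U'$ be jointly distributed, with the same finitely supported law on $\mathbb R^n$, and independent of $Z$. Then
\begin{equation}\label{eq:self}
I(U;U+Z)\le I(U;U')+\tfrac14\E|U-U'|^2.
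\end{equation}
Consequently, if $U=su_J$ for a random index $J$, then $I(U;U+Z)\le\log D_R(s)$.
\end{lemma}

\begin{proof}
Let $Y_\tau=\tau U+B_\tau$, with $B$ independent of $(U,U')$. Put
\[
I_0=I(U;Y_1),\qquad I_1=I(U;Y_1\mid U'),
\]
\[
\hat U_\tau=\E[U\mid U',\,Y_\sigma,\sigma\le\tau],\qquad \tilde Z=Y_1-\int_0^1\hat U_\tau\,d\tau.
\]
Apply Lemma~\ref{lem:dun} conditionally on $U'$. It shows that $\tilde Z$ is standard normal and independent of $U'$, and that
\[
\E\langle U,\tilde Z\rangle=\int_0^1\E\langle U,U-\hat U_\tau\rangle\,d\tau=\int_0^1\E|U-\hat U_\tau|^2\,d\tau=2I_1.
\]
In particular, $Y'=U'+\tilde Z$ has the same density $g$ as $Y_1$. Both $Y_1$ and $Y'$ are functions of $(U',(Y_\tau)_{\tau\le1})$. By data processing and the chain rule,
\begin{equation}\label{eq:dp}
I_0\le I(U;U')+I_1,\qquad I(U;Y')\le I(U;U')+I_1.
\end{equation}

The relative entropy of the conditional law of $Y'$ given $U$, with respect to the density $\phi(\cdot-U)$, is non-negative. Also $I_0=\E\log\{\phi(B_1)/g(Y_1)\}$. Therefore
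\begin{align*}
I(U;Y')\ge\E\log\frac{\phi(Y'-U)}{g(Y')}
&=I_0-\tfrac12\big(\E|U'-U+\tilde Z|^2-n\big)\\
&=I_0-\tfrac12\E|U-U'|^2+2I_1.
\end{align*}
With the second inequality of~\eqref{eq:dp}, this gives
\[
I_0\le I(U;U')-I_1+\tfrac12\E|U-U'|^2.
\]
Averaging with the first inequality of~\eqref{eq:dp} proves~\eqref{eq:self}.

For the consequence, let $\mu$ be the law of $J$, and restrict all indices to its support. We use a symmetric Sinkhorn scaling of $K_s$. The function $\frac12\eta^\top K_s\eta-\sum_i\mu_i\log\eta_i$ tends to infinity at the boundary of the positive orthant and at infinity. It thus has a minimizer $\eta$, at which $\eta_i(K_s\eta)_i=\mu_i$. Hence
\[
\PP(J=i,J'=j)=\eta_i\eta_j(K_s)_{ij}
\]
defines a coupling with both marginals $\mu$, and $\eta^\top K_s\eta=1$. Put $U'=su_{J'}$. Since $-\log(K_s)_{ij}=\frac14|su_i-su_j|^2$, Jensen's inequality gives
\[
I(J;J')+\tfrac14\E|U-U'|^2=2\sum_i\mu_i\log\frac{\eta_i}{\mu_i}\le\log\Big(\sum_i\eta_i\Big)^2\le\log D_R(s).
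\]
The last step uses the probability vector $\nu=\eta/\sum_i\eta_i$. As $I(U;U')\le I(J;J')$, the claim follows from~\eqref{eq:self}.
\end{proof}

Fix $b>0$ and define
\[
F(w)=\frac1b\log\sum_{j=1}^ne^{b\langle u_j,w\rangle},\qquad f(s)=\log\E e^{sF(Z)}.
\]

\begin{lemma}\label{lem:ode}
For $0<s\le b$, we have $sf'(s)-f(s)\ge s^2/2-\log D_R(s)$.
\end{lemma}

\begin{proof}
Let $(J,W)$ be independent of $Z$, with joint density
\[
p(j,w)=\exp\{b\langle u_j,w\rangle-(b-s)F(w)-f(s)\}\,\phi(w).
\]
Then $W$ has density $e^{sF-f(s)}\phi$, and $\E[u_J\mid W]=\nabla F(W)$. Moreover,
\begin{equation}\label{eq:score}
w-su_j=-\nabla_w\log p(j,w)+(b-s)\big(u_j-\nabla F(w)\big).
\end{equation}
Put $U=su_J$ and
\[
\Psi(w)=\log\sum_j\PP(J=j)\,e^{s\langle u_j,w\rangle-s^2/2}.
\]
The function $\Psi$ is smooth and convex, with bounded first and second derivatives. The density of $U+Z$ is $e^\Psi\phi$, so
\begin{equation}\label{eq:psi1}
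\E\Psi(U+Z)=s^2/2-I(U;U+Z).
\end{equation}
The relative entropy of the law of $W$ with respect to $e^\Psi\phi$ is non-negative, so
\begin{equation}\label{eq:psi2}
sf'(s)-f(s)=\E[sF(W)-f(s)]\ge\E\Psi(W).
\end{equation}

We now show that $\E\Psi(W)\ge\E\Psi(U+Z)$ by Gaussian interpolation. Let
\[
T_a=aW+(1-a)su_J+\sqrt{1-a^2}\,Z,\qquad 0\le a\le1.
\]
For $0<a<1$,
\[
\frac d{da}\E\Psi(T_a)=\E\langle W-su_J,\nabla\Psi(T_a)\rangle-\frac a{\sqrt{1-a^2}}\E\langle Z,\nabla\Psi(T_a)\rangle.
\]
Insert~\eqref{eq:score}, and integrate by parts in $w$ and in $Z$. There are no boundary terms, since the densities have Gaussian tails. The two resulting terms $a\E\Delta\Psi(T_a)$ cancel, leaving
\[
\frac d{da}\E\Psi(T_a)=(b-s)\,\E\langle u_J-\nabla F(W),\nabla\Psi(T_a)\rangle.
\]
Let $\bar T_a=\E[T_a\mid W,Z]$. The vector $u_J-\nabla F(W)$ has conditional mean zero given $(W,Z)$, and it equals $(T_a-\bar T_a)/\{(1-a)s\}$. Hence
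\[
\frac d{da}\E\Psi(T_a)=\frac{b-s}{(1-a)s}\,\E\big\langle T_a-\bar T_a,\ \nabla\Psi(T_a)-\nabla\Psi(\bar T_a)\big\rangle\ge0
\]
by convexity. As $\E\Psi(T_a)$ is continuous on $[0,1]$, we get $\E\Psi(W)\ge\E\Psi(U+Z)$. Combining this with~\eqref{eq:psi1}, \eqref{eq:psi2} and Lemma~\ref{lem:info} completes the proof.
\end{proof}

We integrate as in Herbst's argument (see~\cite{Led}), but starting from the upper endpoint. Lemma~\ref{lem:ode} says that
\[
\frac{d}{ds}\bigg(\frac{f(s)}s-\frac s2\bigg)\ge-\frac{\log D_R(s)}{s^2}.
\]
Since $f(b)=\log n+b^2/2$, it follows that for $0<t\le b$,
\begin{equation}\label{eq:mgf}
f(t)\le\frac{t^2}2+t\int_t^b\frac{\log D_R(s)}{s^2}\,ds+\frac tb\log n.
\end{equation}

If at least $k$ of the $\langle u_j,Z\rangle$ exceed $c$, then $F(Z)>c+(\log k)/b$. By Markov's inequality,
\[
\log\FW_k(c,R)\le-tc+\frac{t^2}2+t\int_t^b\frac{\log D_R(s)}{s^2}\,ds+t\int_b^\infty\frac{\log(n/k)}{s^2}\,ds.
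\]
Choose $b=\inf\{s\ge t:D_R(s)\ge n/k\}$, or let $b\to\infty$ if this set is empty. As $D_R$ is nondecreasing, this proves~\eqref{eq:genk}.

For~\eqref{eq:gen1}, let $M=\max_j\langle u_j,Z\rangle\le F(Z)$. Letting $b\to\infty$ in~\eqref{eq:mgf} gives
\begin{equation}\label{eq:mgfM}
\log\E e^{tM}\le\frac{t^2}2+t\int_t^\infty\frac{\log D_R(s)}{s^2}\,ds.
\end{equation}
We use the known fact that $M$ has density $G\phi$ with $G$ nondecreasing (see~\cite{CCK}). Indeed, $G(y)$ is the sum over $i$ of the probability, given $X_i=y$, that $i$ is the smallest maximizing index. Each of these probabilities is nondecreasing in $y$, because
\[
X_j-X_i=(X_j-\rho_{ij}X_i)-(1-\rho_{ij})X_i
\]
and the vector $(X_j-\rho_{ij}X_i)_j$ is independent of $X_i$. Chebyshev's integral inequality, applied to the normal law conditioned on $(c,\infty)$, now gives
\[
\E e^{tM}\ge\int_c^\infty e^{ty}G(y)\phi(y)\,dy\ge\frac{e^{t^2/2}\,\Phi(t-c)}{\bar\Phi(c)}\,\PP(M>c).
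\]
Together with~\eqref{eq:mgfM}, this is~\eqref{eq:gen1}. \qed

\subsection{Proofs of Lemmas~\ref{lem:row} and~\ref{lem:ex}}

The matrix $K_s$ is positive semidefinite, by the exponential series and the Schur product theorem. Let $S_i$ be its $i$th row sum. For every probability vector $\nu$, the Cauchy--Schwarz inequality gives
\[
(\min_iS_i)^2\le(\nu^\top K_s\one)^2\le(\nu^\top K_s\nu)\sum_iS_i.
\]
Hence $D_R(s)\le\sum_iS_i/(\min_iS_i)^2$. For non-negative entries,
\[
S_i=e^{-s^2/2}\bigg(n+\int_0^1\frac{s^2}2e^{s^2v/2}\,\#\{j:\rho_{ij}\ge v\}\,dv\bigg).
\]
So~\eqref{eq:class} implies $S\le S_i\le2S$, where $S=ne^{-H_r(s)}$. Thus $D_R(s)\le2n/S$. If all rows are permutations of $r$, then every $S_i$ equals $S$. In that case $D_R(s)\le n/S$, and the uniform $\nu$ gives equality. This proves Lemma~\ref{lem:row}.

For each $v$, the integrand of~\eqref{eq:ex} is the matrix of an equivalence relation, and is therefore a correlation matrix. So is its average $R_r^*$. The function $\pi$ is a nondecreasing, left-continuous step function, with $\pi(0)=1$ and values that are powers of two. Therefore
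\begin{equation}\label{eq:div}
\rho^*_{ij}\ge v\quad\Longleftrightarrow\quad\pi(v)\text{ divides }i-j.
\end{equation}
Each residue class modulo $\pi(v)$ has $\lfloor n/\pi(v)\rfloor$ or $\lceil n/\pi(v)\rceil$ members in $\{1,\dots,n\}$. Since $N_r(v)\le n/\pi(v)<2N_r(v)$, condition~\eqref{eq:class} holds. If $n$ and $N_r(v)$ are powers of two, every class has exactly $N_r(v)$ members. This proves Lemma~\ref{lem:ex}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

The upper bound follows from~\eqref{eq:genk} with $k=1$ and Lemma~\ref{lem:row}, because $t\int_t^\infty s^{-2}\,ds=1$. The middle inequality follows from Lemma~\ref{lem:ex}.

For the lower bound we use a multiscale second moment argument, a standard method for hierarchical models (see Kistler~\cite{Kis}). We choose the scales so that the error does not depend on the profile.

\begin{lemma}\label{lem:second}
Let $\beta\ge0$ be square integrable on $[0,1)$, and let $\theta\ge0$ satisfy
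\begin{equation}\label{eq:barrier}
\frac12\int_0^v\beta^2\le\theta+\log\frac n{N_r(v)}\qquad\text{for all }0\le v<1.
\end{equation}
Put $\mathcal E=\frac12\int_0^1\beta^2$, let $\ell\ge\max\{3,\mathcal E\}$, and put $\varepsilon=8\sqrt{\ell\log\ell}$. Under $R_r^*$,
\[
\PP\bigg(\#\Big\{i:X_i>\int_0^1\beta\Big\}\ge ne^{-\mathcal E-\varepsilon}\bigg)\ge e^{-\theta-\varepsilon}.
\]
\end{lemma}

\begin{proof}
Let $m=\lceil\sqrt{\ell/\log\ell}\,\rceil$ and $x=\sqrt{2\mathcal E/m}$. Choose $0=v_0<\dots<v_m=1$ so that $\int_{v_{l-1}}^{v_l}\beta^2=x^2$ for each $l$. Splitting the integral~\eqref{eq:ex} at these points, we may write
\[
X_i=\sum_{l=1}^m\sqrt{v_l-v_{l-1}}\ \xi_{l,i},
\]
where $\xi_1,\dots,\xi_m$ are independent normal vectors with standard normal coordinates. By~\eqref{eq:div}, $\xi_{l,i}$ and $\xi_{l,j}$ are independent when $\rho^*_{ij}\le v_{l-1}$.

Let $A_i$ be the event that $\xi_{l,i}>x$ for all $l$, and let $Q=\sum_i\one_{A_i}$. On $A_i$, the Cauchy--Schwarz inequality gives
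\[
X_i>x\sum_l\sqrt{v_l-v_{l-1}}\ge\int_0^1\beta.
\]
Put $p=\bar\Phi(x)$ and $\kappa=\sqrt{2\pi}(1+x)$. The standard bound $\bar\Phi(x)\ge\phi(x)/(1+x)$ gives $p\ge e^{-x^2/2}/\kappa$. Hence
\begin{equation}\label{eq:first}
\E Q=np^m\ge ne^{-\mathcal E}\kappa^{-m}.
\end{equation}

For an ordered pair $(i,j)$, let $l\in\{1,\dots,m\}$ be the largest index with $\rho^*_{ij}\ge v_{l-1}$. The two coordinates are independent at all later scales, so $\PP(A_i\cap A_j)\le p^{2m-l}$. By Lemma~\ref{lem:ex} and~\eqref{eq:barrier}, the number of pairs with a given $l$ is at most
\[
2nN_r(v_{l-1})\le2n^2e^{\theta-(l-1)x^2/2}.
\]
Consequently,
\[
\frac{\E Q^2}{(\E Q)^2}\le\sum_{l=1}^m2e^{\theta-(l-1)x^2/2}p^{-l}\le2m\kappa^me^{\theta+x^2/2}.
\]
The Paley--Zygmund inequality gives
\begin{equation}\label{eq:PZ}
\PP(Q\ge\E Q/2)\ge\big(8m\kappa^me^{\theta+x^2/2}\big)^{-1}.
\end{equation}

Write $\omega=\sqrt{\ell\log\ell}$. Since $\ell\ge3$, we have $2\le m\le2\sqrt{\ell/\log\ell}$, $x\le\sqrt\ell$ and $\kappa\le\ell^2$. Therefore
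\[
x^2/2\le\omega,\qquad m\log\kappa\le4\omega,\qquad\log(8m)\le3\omega.
\]
Substituting these into~\eqref{eq:first} and~\eqref{eq:PZ} proves the lemma.
\end{proof}

We next construct functions $\beta$ satisfying~\eqref{eq:barrier}. Write $H=H_r$, and put
\[
\Lambda(s)=\frac{s^2}2-H(s)=\log\bigg(\frac1n\sum_je^{s^2r_j/2}\bigg),\qquad
q(s)=\frac{\sum_jr_je^{s^2r_j/2}}{\sum_je^{s^2r_j/2}}.
\]
The function $q$ is nondecreasing, takes values in $[0,1]$, and tends to one exponentially fast. Also $\Lambda'(s)=sq(s)$ and $H'(s)=s(1-q(s))$.

\begin{lemma}\label{lem:path}
For $0\le t<b\le\infty$, let $\beta(v)=t+\int_t^b\one\{q(s)<v\}\,ds$. Then~\eqref{eq:barrier} holds with $\theta=\Lambda(t)$, and
\[
\int_0^1\beta=t+\int_t^b(1-q(s))\,ds,\qquad\frac12\int_0^1\beta^2=\Lambda(t)+H(b).
\]
\end{lemma}

\begin{proof}
The first identity is Fubini's theorem. For $v<1$, the set $\{s\in(t,b):q(s)<v\}$ is the bounded, possibly empty, interval $(t,\beta(v))$. Hence
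\[
\frac{\beta(v)^2}2=\frac{t^2}2+\int_t^bs\,\one\{q(s)<v\}\,ds.
\]
Integrating, we obtain for $0\le v\le1$,
\[
\frac12\int_0^v\beta^2=\frac{vt^2}2+\int_t^bs\,(v-q(s))_+\,ds.
\]
At $v=1$ this equals $t^2/2+H(b)-H(t)$, which is the second identity. For $v<1$ and $\sigma=\beta(v)$, it equals $\Lambda(t)+v\sigma^2/2-\Lambda(\sigma)$. Keeping only the terms with $r_j\ge v$ in the definition of $\Lambda$ gives $\Lambda(\sigma)\ge v\sigma^2/2+\log(N_r(v)/n)$. This proves~\eqref{eq:barrier}.
\end{proof}

Let $\Gamma(t)=t^2/2+t\int_t^\infty H(s)s^{-2}\,ds$ for $t\ge0$. Integration by parts gives
\[
\Gamma(t)=\frac{t^2}2+H(t)+t\int_t^\infty(1-q(s))\,ds,\qquad\Gamma'(t)=t+\int_t^\infty(1-q(s))\,ds.
\]
Let $t\ge0$ maximize $tc-\Gamma(t)$. If $t>0$, then $\Gamma'(t)=c$ and $\theta_r(c)=t\Gamma'(t)-\Gamma(t)=\Lambda(t)$. If $t=0$, then $\Gamma'(0)\ge c$ and $\theta_r(c)=0=\Lambda(0)$.

In both cases, Lemma~\ref{lem:path} with $b=\infty$ gives a function $\beta$ which satisfies~\eqref{eq:barrier} with $\theta=\theta_r(c)$, and for which
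\[
\int_0^1\beta\ge c,\qquad\mathcal E=\theta_r(c)+H(\infty)\le\frac{c^2}2+\log n\le\ell.
\]
The count in Lemma~\ref{lem:second} is an integer and its lower bound is positive. So the event in that lemma implies at least one rejection, which proves the lower bound. The last assertion of the theorem follows from $0<c_n\le\sqrt{2\log(n/\alpha)}$. \qed

\subsection{Proof of Theorem~\ref{thm:cut}}

For $R\in\CC(r)$, inequality~\eqref{eq:genk} and Lemma~\ref{lem:row} give
\[
\FW_k(c,R)\le2\exp\{-tc+t^2/2+t\gamma_k(r)\}.
\]
Taking $t=c-\gamma_k(r)$ proves (i).

For (ii), put $\varepsilon=8\sqrt{\ell\log\ell}$, $h=(\log(n/k)-\varepsilon)_+$, and
\[
\gamma'=\int_0^\infty\frac{\min\{H(s),h\}}{s^2}\,ds.
\]
Since $\min\{H,h+\varepsilon\}\le\min\{H,h\}+\min\{H,\varepsilon\}$ and $H(s)\le s^2/2$,
\begin{equation}\label{eq:gam}
\gamma_k(r)\le\gamma'+\sqrt{2\varepsilon}.
\end{equation}
Let $X_{(k)}$ be the $k$th largest statistic under $R_r^*$. We claim that
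\begin{equation}\label{eq:claim}
\PP(X_{(k)}>\gamma')\ge e^{-\varepsilon}.
\end{equation}

If $h=0$, then $\gamma'=0$. As $k\le n/2$, almost surely at least $k$ statistics are positive or at least $k$ are negative. By symmetry, $\PP(X_{(k)}>0)\ge1/2\ge e^{-\varepsilon}$.

If $h>0$, apply Lemma~\ref{lem:path} with $t=0$ and $b=\sup\{s:H(s)\le h\}$. Then $\theta=0$ and $\mathcal E=H(b)\le h$. Integration by parts gives
\[
\int_0^1\beta=\int_0^b\frac{H'(s)}s\,ds=\frac{H(b)}b+\int_0^b\frac{H(s)}{s^2}\,ds=\gamma',
\]
where $H(b)/b=0$ if $b=\infty$. Since $ne^{-\mathcal E-\varepsilon}\ge k$, Lemma~\ref{lem:second} gives~\eqref{eq:claim}.

Finally, $X_{(k)}$ is a $1$-Lipschitz function of a standard normal vector. If $\FW_k(c,R_r^*)\le\alpha\le1/2$, then $\PP(X_{(k)}\le c)\ge1/2$. Gaussian concentration~\cite{Led} then gives $\PP(X_{(k)}>c+y)\le e^{-y^2/2}$ for all $y\ge0$. By~\eqref{eq:claim}, $\gamma'\le c+\sqrt{2\varepsilon}$. With~\eqref{eq:gam}, this yields
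\[
c\ge\gamma_k(r)-2\sqrt{2\varepsilon}=\gamma_k(r)-8(\ell\log\ell)^{1/4},
\]
as required. \qed

\subsection{Proofs of Corollaries~\ref{cor:two} and~\ref{cor:fin}}

Let $L=\log n$. For the profile of Corollary~\ref{cor:two}, uniformly in $\sigma>0$,
\[
H_r(\sigma\sqrt{2L})=L\,g(\sigma)+O(1),\qquad g(\sigma)=\min\{\sigma^2,\ 1-\delta+(1-\rho)\sigma^2,\ 1\}.
\]
Only $t\le2c_n$ matters in the definition of $\theta_r(c_n)$, and $c_n/\sqrt{2L}\to1$. Hence
\[
\frac{\theta_r(c_n)}L\to\sup_{\tau>0}\psi(\tau),\qquad\psi(\tau)=2\tau-\tau^2-\tau\int_\tau^\infty\frac{g(\sigma)}{\sigma^2}\,d\sigma.
\]
The function $\psi$ is continuously differentiable, with $\psi''(\tau)=-2+g'(\tau)/\tau\le0$ except at finitely many points. So it is concave.

If $\delta\le1-\rho$, then $g(\sigma)=\min\{\sigma^2,1\}$ and $\psi$ vanishes on $(0,1]$. The supremum is therefore zero.

If $\delta>1-\rho$, then
\[
\psi(\tau)=\big(\sqrt\delta-\tau\sqrt{1-\rho}\big)^2-(1-\tau)^2\qquad\text{for }\sqrt{\frac{1-\delta}\rho}\le\tau\le\sqrt{\frac\delta{1-\rho}}.
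\]
The stationary point $\tau^*=(1-\sqrt{\delta(1-\rho)})/\rho$ lies in this interval, because $\tau^*<1$ and $\sqrt{\delta(1-\rho)}+\sqrt{\rho(1-\delta)}\le1$. The value there is $(\sqrt\delta-\sqrt{1-\rho})^2/\rho$. Theorem~\ref{thm:main} now gives Corollary~\ref{cor:two}.

Under the assumptions of Corollary~\ref{cor:fin}, Lemma~\ref{lem:row} gives
\[
\log D_R(s)\le\log n-\big(\log d-(1-\rho)s^2/2\big)_+.
\]
For $c>0$, direct integration shows that
\[
\int_0^1\bigg(\log d-\frac{(1-\rho)c^2}{2y^2}\bigg)_+dy=\Big(\sqrt{\log d}-c\sqrt{(1-\rho)/2}\Big)_+^2.
\]
The corollary follows from~\eqref{eq:eff}. \qed

\end{document}
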